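# Arbitrarily Demanding Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee must enact or block a policy that is either good or bad. A lobbyist who wants it enacted supplies evidence, and members can buy more. Akkar (2025) showed that, with private research and a simultaneous vote, the dictatorship of the most-demanding member is dominant. I show that this is overturned when research is public and takes place at times set by the committee's rules. Take any two members with uniformly posterior separable costs generated by strictly convex, differentiable functions. A finite procedure of studies, votes and lotteries then holds the lobbyist to a standard of proof arbitrarily close to certainty. It uses no transfers and never reads the evidence. Every subgame perfect equilibrium is close to the first best. In the lobbyist-preferred equilibrium, no member pays for research and no good policy is blocked. With a secret ballot added, one sequence of rules approaches the first best for all such committees, in the lobbyist-preferred public equilibrium.

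## 1 Introduction

> *Ambition must be made to counteract ambition.*
> James Madison, *The Federalist*, No. 51

A committee that faces a lobbyist would like to insist on conclusive evidence. If it could, he would reveal the truth, and it would decide correctly at no cost. But the demand is not credible. Once the evidence is strong enough, every member wants to enact the policy and none wants to investigate further. The lobbyist supplies that much evidence and stops.

Akkar (2025) shows how tightly this constrains committee design. His members research privately and vote simultaneously, and the lobbyist's preferred equilibrium is played. No voting mechanism then improves on handing the decision to the member who, deciding alone, would demand the most evidence. He leaves open the design of sequential mechanisms. He also asks what happens when one member's research encourages another's.

I ask: how demanding can a sequential procedure make a committee? I keep Akkar's two states, two decisions and costless lobbyist, and take his cost functions to be strictly convex and differentiable. Members now see each other's research, and the procedure says who may do research and when. The procedure can respond only to votes.

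Theorem 1 shows that two members can be made arbitrarily demanding. They may be identical, and research may be extremely expensive for both. The resulting procedure is close to the first best in every equilibrium. It strictly dominates the best dictatorship unless that dictatorship is already first best. Theorem 2 shows that, with a secret ballot and the lobbyist-preferred selection, the designer need not know the members' costs or biases.

Why would two members block a policy that both want to enact?

**1) A small disagreement can carry a large decision.**

Suppose the members rank two side procedures in opposite ways. Let them bid for a small chance of their favourite, where a bid is a probability of blocking the policy. Each gains by outbidding the other slightly, so the policy is almost surely blocked. At beliefs where they have nothing to disagree about, nobody bids and the policy passes.

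**2) Research creates disagreement.**

Use this contest to block the policy on a short interval of beliefs. A member who holds the floor inside that interval will pay for a study that moves the belief out of it. Her colleague gains from the study and pays nothing. So even identical members disagree about whether it should take place.

**3) Disagreement spreads to higher beliefs.**

Just above that interval, the colleague will pay for a small study of her own, hoping to set off the larger one. The members now disagree at beliefs where they used to agree, and the first two steps can be repeated there. I prove that this process cannot stall short of certainty.

The lobbyist anticipates all this and meets the standard himself. In his preferred equilibrium, none of the costly research takes place.

### Contribution and Literature

The closest paper is Akkar (2025). His bound has precedents in Alonso and Câmara (2016) and Bardhi and Guo (2018), where unanimity makes a public sender cater to the strictest of several like-minded voters. Matysková and Montes (2023) study one receiver who can buy information. Gershkov and Szentes (2009) and Chan, Lizzeri, Suen and Yariv (2018) study sequential learning in committees without a lobbyist. I show that, with scheduled public research, members' individual standards place no bound below certainty on the committee's standard.

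Other ways to extract more from a sender include competing senders (Gentzkow and Kamenica, 2017) and commitments that alter the receiver's payoffs (Tsakas, Tsakas and Xefteris, 2017). Neither is available here.

Several ingredients are borrowed. The contest in the first step is a centipede game (Rosenthal, 1981), and its simultaneous version resembles the traveller's dilemma (Basu, 1994). Using a small prize to unravel a large decision is the idea of Abreu and Matsushima (1992), made sequential by Glazer and Perry (1996). The third step is a form of the encouragement effect of Bolton and Harris (1999), whose relevance Akkar pointed out.

Those implementation results do not apply here. They need a way to penalise one agent in particular, and preferences that vary across the situations to be distinguished. Pei and Strulovici (2021) allow costly learning, but use transfers. At high beliefs, my members all rank lotteries over decisions in one and the same way. The contribution is to build the missing conflict out of research, and to carry it to every such belief.

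### Outline

Section 2 presents the model. Section 3 constructs disagreement at high beliefs. Section 4 states and proves the two theorems. Section 5 discusses what they depend on.

## 2 The Model

A policy is good with prior probability $p\in(0,1)$, and bad otherwise. There are $N\ge2$ members. Member $m_i$ gets $u_i>0$ if a good policy is enacted, $-1$ if a bad one is enacted, and $0$ if the policy is blocked. She is indifferent at the belief $t_i:=(1+u_i)^{-1}$. A lobbyist maximises the probability of enactment.

An experiment at belief $r$ is identified with its distribution of posteriors $\mu\in\Delta_r$. Here $\Delta_r$ is the set of distributions on $[0,1]$ with mean $r$. The lobbyist moves first and runs any public experiment for free. Its outcome is the *interim belief*. An experiment costs member $m_i$
$$C_i(\mu)=\int c_i\,d\mu-c_i(r).$$
Throughout, **each $c_i$ is continuous and strictly convex on $[0,1]$, and differentiable on $(0,1)$.** Entropy and quadratic costs qualify, at any scale.

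After the lobbyist moves, the committee follows a *procedure*. This is a finite tree whose leaves are labelled *enact* or *block*. Its other nodes are of three kinds:

1. At a *study*, a named member chooses an experiment, possibly uninformative, and pays for it. The node has a single successor.
2. At a *vote*, a named member chooses a successor.
3. At a *lottery*, a successor is drawn with fixed rational probabilities.

Members observe all moves and experimental outcomes, and have a public randomisation device. The procedure itself cannot condition on beliefs, on findings, or on whether any research was done.

Following Akkar, I call a procedure *admissible* if some way of voting enacts surely and some way blocks surely. Its component procedures need not be admissible. An *equilibrium* is a subgame perfect equilibrium in measurable strategies. It is *lobbyist-preferred* if no equilibrium enacts with higher probability.

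The process $c_i(\text{belief})$ is a submartingale, and $m_i$ pays only some of its expected increments. So her expected cost in any procedure started at $r$ is at most
$$\bar C_i(r):=rc_i(1)+(1-r)c_i(0)-c_i(r).\tag{2.1}$$

### Dominant Procedures

Compare procedures by their lobbyist-preferred equilibria. One *dominates* another if it enacts good policies weakly more often, enacts bad ones weakly less often, and gives each member a weakly lower expected cost. It does so *strictly* if one comparison is strict. The *first best* has no errors and no costs.

The $m_i$-dictatorship is a study by $m_i$ followed by her vote on the policy. Let $\bar q_i$ be the belief from which she enacts without research, and let $\bar q:=\max_i\bar q_i$. Akkar (2025, Lemma 1 and Theorem 1) proves two facts about the dictatorship of a member with $\bar q_i=\bar q$. It has no costs, always enacts a good policy, and enacts with total probability $\min\{1,p/\bar q\}$. It also dominates every simultaneous voting mechanism with private research.

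## 3 Ladders and Favours

In Sections 3 and 4, only two members move. Label them so that $t:=t_1\ge t_2$. Call $m_1$ the *chair* and $m_2$ the *rapporteur*.

I measure payoffs relative to immediate enactment. This changes no incentives, since the payoff from enactment is affine in the belief and beliefs are a martingale. Enacting now pays $0$. Blocking at belief $q$ pays $b_i(q):=1-(1+u_i)q\le 1$. Write $b=(b_1,b_2)$.

For $r\in(0,1)$, define
$$D_i(q,r):=c_i(q)-c_i(r)-c_i'(r)(q-r).$$
Then $C_i(\mu)=\int D_i(q,r)\,d\mu(q)$ for $\mu\in\Delta_r$. The function $D_i$ is continuous, and positive for $q\ne r$. For $q\le r$, it is strictly decreasing in $q$ and strictly increasing in $r$.

For $0<k<h<1$, let
$$\beta_i(k,h):=\min_{0\le q<k}\frac{D_i(q,h)}{k-q}>0.\tag{3.1}$$
The minimum is attained because the ratio diverges as $q\uparrow k$. The minimiser is unique because $D_i(q,h)-\beta_i(k,h)(k-q)$ is nonnegative and strictly convex in $q$.

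If $k$ and $h$ tend to a common limit $\theta\in(0,1)$, then $\beta_i(k,h)\to0$. Indeed, its upper limit is at most $D_i(q,\theta)/(\theta-q)$ for every $q<\theta$, and this ratio vanishes as $q\uparrow\theta$.

### Payoff Tables

A *table* is a compact set $Z\subset[0,1]\times\mathbb R^2$ whose sections $Z(q)$ are nonempty and convex. Let $z_i(q):=\min\{v_i:v\in Z(q)\}$. When $Z(q)$ is a single point, I write its coordinates as $Z_i(q)$.

The table of a procedure lists its equilibrium payoffs at each starting belief. The two leaves have tables $E(q)=\{0\}$ and $B(q)=\{b(q)\}$. A lottery, a binary vote by $m_i$, and a study by $m_i$ act on tables as follows:
$$\begin{aligned}
(\lambda Z+(1-\lambda)Z')(q)&=\lambda Z(q)+(1-\lambda)Z'(q),\\
(Z\vee_iZ')(q)&=\operatorname{conv}\{v\in Z(q)\cup Z'(q):v_i\ge\max\{z_i(q),z_i'(q)\}\},\\
(S_iZ)(r)&=\Big\{w=\int v\,d\nu-C_i(\mu_\nu)e_i:\ \nu\in\Delta(Z),\ \mu_\nu\in\Delta_r,\ w_i\ge\hat z_i(r)\Big\}.
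\end{aligned}$$
Here $e_i$ is the $i$th unit vector, $\mu_\nu$ is the belief marginal of $\nu$, and
$$\hat z_i(r):=\sup_{\mu\in\Delta_r}\Big[\int z_i\,d\mu-C_i(\mu)\Big].$$
When lottery weights sum to less than one, the remaining weight is on $E$.

This is the usual backward recursion for games with public randomisation (Simon and Zame, 1990; Harris, Reny and Robson, 1995). A move can be sustained exactly when it pays the mover at least what she could secure if every deviation led to her worst continuation equilibrium.

The operations send tables to tables. The function $z_i$ is lower semicontinuous. So is $\hat z_i$, since $\hat z_i-c_i$ is bounded and concave. Hence the constraints are closed, and the mover's best continuation satisfies them. Carrying the enactment probability as another coordinate shows that lobbyist-preferred equilibria exist.

**Definition 1.** A table is *enforceable* if every open set containing it contains the table of some procedure.

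Enforceability constrains all equilibria of the approximating procedures. The first lemma lets me calculate with the limits directly.

**Lemma 1.** *The three operations send enforceable tables to enforceable tables.*

*Proof.* Take the closed $1/n$-neighbourhood of $Z$ and convexify each section. This gives tables $Z^n$ that decrease to $Z$, each containing the table of a procedure.

Each operation is monotone under inclusion, since a larger table offers more continuations and harsher punishments. Each also commutes with these decreasing limits. To see this, note that $z_i^n\uparrow z_i$ pointwise, so $\hat z_i^n\uparrow\hat z_i$ by monotone convergence. For lotteries and votes, sums and convex hulls commute with decreasing intersections of compact subsets of $\mathbb R^2$. For studies, suppose $\nu_n$ witnesses $w\in(S_iZ^n)(r)$ for every $n$. Any weak limit point of $(\nu_n)$ is supported on $Z$ and witnesses $w\in(S_iZ)(r)$.

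By compactness, an open set containing the image of $Z$ contains the image of $Z^n$ for large $n$. By monotonicity, it contains the table of a procedure. Irrational lottery weights can be approximated by rational ones. ∎

### Two Tools

The first tool is the supporting-line argument for costly learning (Caplin, Dean and Leahy, 2022), adapted to multiple continuation equilibria.

**Lemma 2.** *Let $0\le\ell<h<1$ and $\sigma\ge0$, and put $A(q):=D_i(q,h)-\sigma(h-q)$. Suppose a table $Z$ satisfies:*

1. *$Z(q)=\{0\}$ for $q>h$;*
2. *$v_i\le A(q)$ for all $(q,v)\in Z$ with $q\le h$, with equality at exactly two points, $(\ell,w)$ and $(h,0)$;*
3. *$z_i(q_n)\to w_i$ along some sequence $q_n\to\ell$.*

*Then $S_iZ=\{0\}$ on $[h,1]$. For $r\in(\ell,h)$, $(S_iZ)(r)$ is the single point*
$$\frac{h-r}{h-\ell}\,w-J(r)e_i,$$
*where $J(r)>0$ is the cost of splitting $r$ into $\ell$ and $h$. Its $i$th coordinate equals $A(r)$.*

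*Proof.* Let $r\in(\ell,h]$. Since $A-c_i$ is affine, $m_i$'s payoff from $\nu$ is $A(r)-\int(A(q)-v_i)\,d\nu$. Also, $A>0$ on $(h,1]$. So this payoff is at most $A(r)$, with equality only if $\nu$ is supported on the two named points. Splitting $r$ into $q_n$ and $h+1/n$ shows that $\hat z_i(r)\ge A(r)$. Equality must therefore hold.

Let $r\in(h,1)$. For $q\le h$, we have $A(q)\le D_i(q,h)<D_i(q,r)$. Hence $v_i\le D_i(q,r)$ on $Z$, with equality only at $(r,0)$. Since $\hat z_i(r)\ge0$, $\nu$ is concentrated there. The case $r=1$ is trivial. ∎

The second tool is the contest from the Introduction. Fix tables $P,Q$, a probability $\varepsilon\in(0,1)$, and numbers $0=x_0<x_1<\dots<x_n=1$. Define *rungs*
$$R_k:=(1-\varepsilon)x_kB+\varepsilon P\quad(k\text{ odd}),\qquad R_k:=(1-\varepsilon)x_kB+\varepsilon Q\quad(k\text{ even}).$$
The chair owns the odd rungs and the rapporteur the even ones. Play starts at rung $n$, and each owner either stops at her rung or passes down. Thus the *ladder* is $L_n$, where $L_0=R_0$ and $L_k=R_k\vee_iL_{k-1}$ for the owner $m_i$ of rung $k$.

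Say that $(P,Q)$ is *contested at $q$ with margin $\gamma>0$* if
$$v_1-v_1'\ge\gamma\quad\text{and}\quad v_2'-v_2\ge\gamma\qquad\text{for all }v\in P(q),\ v'\in Q(q).$$

**Lemma 3.**

*(a) Suppose each owner of a rung $k\ge1$ strictly prefers every point of $R_k(q)$ to every point of $R_{k-1}(q)$. Then every equilibrium stops at rung $n$. This preference holds at rung $k$ if $(P,Q)$ is contested at $q$ with margin $\gamma$ and*
$$(x_k-x_{k-1})\max\{1,u_1,u_2\}<\varepsilon\gamma.\tag{3.2}$$

*(b) Suppose $q>t$, $Q(q)=\{v'\}$, and $v_1\le v_1'$ for all $v\in P(q)$. Then every equilibrium reaches rung $0$.*

*Proof.* (a) By induction, passing at rung $k$ leads to rung $k-1$, so the owner stops. Moving from rung $k-1$ to rung $k$ gains her at least $\varepsilon\gamma$ from the side table. It costs her at most the left side of (3.2).

(b) Both members dislike blocking at $q$. So each strictly prefers $R_0(q)$ to every higher rung she owns. ∎

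### Raising the Standard

I now construct tables that help the chair and hurt the rapporteur.

**Definition 2.** A *ramp on $(\ell,k)$ with slope $\alpha>0$* is an enforceable table $T$ such that:

1. on $(\ell,k)$, $T$ is single-valued, with $T_1(q)=\alpha(k-q)$ and $T_2(q)<0$;
2. $T=\{0\}$ on $(k,1]$, and $v_1\le0$ for all $v\in T(k)$;
3. $v_1\le1$ throughout $T$.

The chair will pay to reach a ramp from slightly above it. How far she reaches is uniform across nearby ramps whose slopes are bounded below.

**Lemma 4.** *Fix $0\le\ell<\theta<1$ and $\alpha_0>0$. There is $\eta>0$ with the following property. Suppose $\theta-\eta<k<h<\theta+\eta$, and there is a ramp on $(\ell,k)$ with slope $\alpha\ge\alpha_0$. Then there are $a<k$ and an enforceable table $U$ such that:*

1. *$U=\{0\}$ on $[h,1]$;*
2. *on $(a,h)$, $U$ is single-valued, $U_1>0>U_2$, and $U_2$ is affine.*

*Proof.* Let $T$ be the ramp. Let $\beta=\beta_1(k,h)$, let $a$ be the minimiser in (3.1), and let $\lambda=\beta/\alpha$. For small $\eta$, we have $\ell<k<h<1$, and both $\beta$ and $\lambda$ are below $\min\{1,D_1(\ell,h)\}$. Then $D_1(a,h)=\beta(k-a)<D_1(\ell,h)$, so $a>\ell$.

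Consider $(q,v)\in\lambda T$.

- If $q\le\ell$, then $v_1\le\lambda<D_1(q,h)$.
- If $\ell<q<k$, then $v_1=\beta(k-q)\le D_1(q,h)$, with equality only at $a$.
- If $k\le q<h$, then $v_1\le0<D_1(q,h)$.

So Lemma 2 applies with $i=1$, $\sigma=0$ and endpoints $a,h$. Take $U=S_1(\lambda T)$. On $(a,h)$, we get $U_1(r)=D_1(r,h)$ and $U_2(r)=\lambda T_2(a)(h-r)/(h-a)$. ∎

A first ramp can be found near the chair's point of indifference.

**Lemma 5.** *For every $g_0>t$, there is a ramp whose right endpoint $g$ lies in $[t,g_0)$. If $t_2<t$, one can take $g=t$.*

*Proof.* If $t_2<t$, then $B\vee_1E$ is a ramp on $(t_2,t)$.

Suppose $t_2=t$, so that $b_1=b_2$. Fix $i$ and let $j$ be the other member. Take $h>t$ so close to $t$ that $\lambda:=\beta_i(t,h)/(1+u_i)\le1$. Let $\ell<t$ be the minimiser in (3.1). Apply Lemma 2 with $\sigma=0$ to obtain $U^i:=S_i(\lambda(B\vee_iE))$. This table equals $\{0\}$ on $[h,1]$ and is single-valued on $(\ell,h)$, where
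$$0<U^i_i(r)<U^i_j(r)=\lambda b_j(\ell)\frac{h-r}{h-\ell}.\tag{3.3}$$

Now take $i=2$ and any $g\in(t,\min\{h,g_0\})$. Since $U^2_1(g)>0>b_1(g)$, some lottery $Y=(1-\delta)U^2+\delta B$ with $\delta\in(0,1)$ has $Y_1(g)=0$. The function $Y_1$ is affine and strictly decreasing on $(\ell,h)$, and negative on $(g,1]$. By (3.3), $Y_2<0$ near $g$. Hence $Y\vee_1E$ is a ramp on a short interval ending at $g$. ∎

Fix such a $g$.

**Definition 3.** A *favour for $h\in(g,1)$* is an enforceable table $F$ such that:

1. $F=\{0\}$ on $[h,1]$;
2. $v_1>0>v_2$ for all $v\in F(q)$ and $q\in[g,h)$;
3. on some interval $(a,h)$, $F$ is single-valued and $F_2$ is affine.

A belief is a *standard* if there is a favour for it.

The aim is to show that every belief in $(g,1)$ is a standard. Any two standards let the committee block between them and enact just outside them.

**Lemma 6.** *Let $\ell<h$ be standards. For some $a<\ell$, the following table is enforceable:*
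$$W(q)=\begin{cases}\{b(q)\}&q\in(\ell,h),\\ \{0\}&q\in(a,\ell)\cup(h,1],\\ \{xb(q):x\in[0,1]\}&\text{otherwise.}\end{cases}$$

*Proof.* Let $F$ and $F'$ be favours for $\ell$ and $h$. Take $a\ge g$ with $F$ single-valued on $(a,\ell)$. Fix a small $\xi>0$. Consider a ladder with $P=\eta F'$ and $Q=F$, which is enforceable by Lemma 1.

On $[a+\xi,\ell-\xi]$, $F_1$ is bounded away from zero. So Lemma 3(b) applies there for small $\eta>0$. It also applies on $[h,1]$, where $P=Q=\{0\}$.

On $[\ell,h-\xi]$, we have $Q=\{0\}$, and by compactness $(P,Q)$ is contested with a uniform margin. For any $\varepsilon$, Lemma 3(a) applies there once the rungs are close enough.

Every point of $L_n(q)$ is within $O(\varepsilon)$ of $xb(q)$ for some $x\in[0,1]$. We can take $x=0$ on the first two intervals and $x=1$ on the third. Every other belief lies in $[0,a]$ or within $\xi$ of $\{a,\ell,h\}$. At those places, $W$ allows every $x$. So $L_n$ lies within $O(\varepsilon+\xi)$ of $W$, and both parameters can be made arbitrarily small. ∎

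The next lemma is the central step. The rapporteur is made to research her way out of a blocked interval, and a fixed favour to the chair waits at its lower end. Since that favour is fixed, the chair's gain does not fade as the upper end rises.

**Lemma 7.** *Let $\theta\in(g,1)$, and suppose every belief in $(g,\theta)$ is a standard. There are $\ell<k_0<\theta$ and $\alpha_0>0$ such that, for every $k\in(k_0,\theta)$, there is a ramp on $(\ell,k)$ with slope at least $\alpha_0$.*

*Proof.* Put $\kappa:=\min\{1/2,D_2(t,\ell)\}$. For all $\ell<\theta$ close enough to $\theta$, we have $\ell>g$ and
$$D_2(\ell,\theta)<\kappa|b_2(\ell)|.$$
This is because the left side tends to zero and the right side to a positive number. Choose $k_0$ in that range, with a favour $F$. Then choose $\ell<k_0$ in that range and in the interval where $F$ is single-valued and $F_2$ is affine.

Write $F(\ell)=\{f\}$, so $f_1>0>f_2$. As $F$ is bounded and $F_2$ is affine near $\ell$, there is $K\ge0$ with
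$$v_2\le f_2+K(\ell-q)\quad\text{for all }(q,v)\in F\text{ with }q\le\ell.$$
Choose $\rho\in(0,1/2]$ so small that $\rho v_1\le1/2$ throughout $F$, and
$$\rho\Big(K+\frac{|f_2|}{k_0-\ell}\Big)<\frac{D_2(k_0,\ell)}{k_0-\ell},\qquad D_2(\ell,\theta)+\rho|f_2|<\kappa|b_2(\ell)|.\tag{3.4}$$
None of these choices depends on $k$.

Given $k\in(k_0,\theta)$, let $W$ be the table from Lemma 6 for $\ell<k$. Let $Z=\kappa W+\rho F$. I apply Lemma 2 with $i=2$, endpoints $\ell,k$, and $\sigma=(D_2(\ell,k)-\rho f_2)/(k-\ell)>0$. The function $A$ has two expressions:
$$\begin{aligned}A(q)&=D_2(q,k)+\big(\rho f_2-D_2(\ell,k)\big)\frac{k-q}{k-\ell}\\&=\rho f_2+D_2(q,\ell)+(\ell-q)\frac{D_2(k,\ell)+\rho f_2}{k-\ell}.\end{aligned}$$
They coincide because both differ from $c_2$ by an affine function and they agree at $\ell$ and $k$. Take $(q,v)\in Z$ with $q\le k$.

*Case $q<\ell$.* The ratio $D_2(k,\ell)/(k-\ell)$ increases in $k$. So the second expression and (3.4) give
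$$A(q)>D_2(q,\ell)+\rho\big(f_2+K(\ell-q)\big).$$
The last term bounds the contribution of $\rho F$ to $v_2$. The contribution of $\kappa W$ is nonpositive if $q\ge t$. If $q<t$, it is at most $\kappa\le D_2(t,\ell)\le D_2(q,\ell)$. Hence $v_2<A(q)$.

*Case $\ell<q<k$.* Here $W$ blocks, and $F$ contributes at most zero to $v_2$. By (3.4) and the first expression,
$$v_2\le\kappa b_2(\ell)<\rho f_2-D_2(\ell,k)\le A(q).$$

*Case $q\in\{\ell,k\}$.* Here $v=\rho f+\kappa xb(\ell)$ or $v=\kappa xb(k)$, respectively, for some $x\in[0,1]$. So $v_2\le A(q)$, with equality exactly when $x=0$.

This verifies the second hypothesis of Lemma 2. The first holds because $W$ and $F$ vanish above $k$. The third holds along $q_n\uparrow\ell$, because $W$ vanishes just below $\ell$.

Thus $T:=S_2Z$ equals $\{0\}$ on $[k,1]$. On $(\ell,k)$, it is single-valued with $T_1(r)=\rho f_1(k-r)/(k-\ell)$ and $T_2(r)<0$. Its first coordinate never exceeds $\kappa+1/2\le1$. So $T$ is a ramp with slope at least $\alpha_0:=\rho f_1/(\theta-\ell)$. ∎

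**Proposition 1.** *Every $h\in(g,1)$ is a standard.*

*Proof.* Apply Lemma 4, with $\theta=k=g$, to the ramp from Lemma 5. This shows that every $h$ slightly above $g$ is a standard. Let $\theta$ be the largest number such that all beliefs in $(g,\theta)$ are standards. Suppose $\theta<1$.

Take $\ell,k_0,\alpha_0$ from Lemma 7, and then $\eta$ from Lemma 4. Fix $k\in(\max\{k_0,\theta-\eta\},\theta)$ and a favour $F$ for $k$. For each $h\in[\theta,\theta+\eta)$, Lemma 4 gives a table $U$ and a belief $a<k$.

For small $\xi>0$, the table $(1-\xi)F+\xi U$ is a favour for $h$. On $[k,1]$, it equals $\xi U$. On $(a,k)\cap[g,1]$, both components have the required signs. On the compact, possibly empty, set $[g,a]$, the signs of $F$ hold with a uniform margin, so they survive for small $\xi$.

So every $h\in[\theta,\theta+\eta)$ is a standard. This contradicts the choice of $\theta$. ∎

## 4 An Arbitrarily Demanding Committee

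Proposition 1 gives the members something to contest up to any belief short of certainty. Theorem 1 turns this into a standard of proof.

**Theorem 1.** *In the model of Section 2, take any two members and let $t$ be the larger of their indifference beliefs. Let $t<s<s'<1$. There are a belief $r^*\in(s,s')$ and an admissible procedure, in which only those two members move, such that the following hold for every prior $p$.*

1. *After an interim belief $r<r^*$, every equilibrium enacts with probability at most $r/2$. After $r\ge s'$, every equilibrium enacts surely and without research.*
2. *In every lobbyist-preferred equilibrium, no member pays any cost and a good policy is always enacted. The total probability of enactment is $\min\{1,p/r^*\}$.*
3. *In every equilibrium, the probability of a wrong decision is at most $4(1-s)$. Each member's expected cost is at most $\delta(s)$, where $\delta$ depends only on the cost functions and $\delta(s)\to0$ as $s\to1$.*

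*In particular, if $\bar q<1$ and $s>\max\{p,\bar q\}$, the procedure strictly dominates the dictatorship of the most-demanding member.*

The procedure is a ladder in which the chair bids for a favour. If the favour is worth her first step, the bidding escalates to the top. Otherwise it never starts. The chair also has an exit option, which deals with beliefs below $g$.

*Proof.* **Step 1: the exit option.** Let $V$ run the chair's dictatorship with rational probability $\lambda>0$, and block otherwise. Choose $\lambda\le t/2$ with $(1-\lambda)b_1(s)+\lambda<0$. The dictator enacts only at posteriors of at least $t$. By Markov's inequality, $V$ enacts with probability at most $\lambda r/t\le r/2$.

Let $d(r)$ be the chair's payoff as dictator. It is continuous on $(0,1)$ and satisfies $b_1\le d\le1$. Also $d(t)>0$, since splitting $t$ into $t\pm\xi$ gains $(1+u_1)\xi/2$ and costs $o(\xi)$.

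Her payoff from $V$ is $V_1=(1-\lambda)b_1+\lambda d$. So $V_1\ge b_1$ everywhere and $V_1<0$ on $[s,1]$. Moreover, there are $\xi,\gamma_0>0$ with $[t-\xi,t+\xi]\subset(0,s)$ and
$$V_1\ge\max\{0,b_1\}+\gamma_0\quad\text{on }[t-\xi,t+\xi].\tag{4.1}$$
Take $g<t+\xi$ from Lemma 5. Choose a positive rational $\varepsilon<\min\{\gamma_0,t/2\}$ such that
$$\varepsilon(1+u_1)\Big(1+\frac{u_1}{b_1(t-\xi)}\Big)\le\frac12.\tag{4.2}$$

**Step 2: the ladder.** By Proposition 1, there is a favour $F$ for $s'$. Write
$$\psi(q,v):=\varepsilon v_1+(1-\varepsilon)x_1b_1(q)$$
for the chair's payoff at rung 1. Choose a small rational $x_1>0$, and then $s''\in(s,s')$ close to $s'$. By compactness, we can ensure that all $(q,v)\in F$ satisfy
$$\begin{aligned}q\in[g,s]&\ \Rightarrow\ \psi(q,v)>0,\\ q\in[s'',1]&\ \Rightarrow\ \psi(q,v)<0,\\ q\in[g,s'']&\ \Rightarrow\ v_1>0>v_2.\end{aligned}$$
These conditions define an open set. So they also hold throughout the table of some procedure $\Phi$.

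Build a ladder with $P=\Phi$, $Q=E$ and this $x_1$. The pair is contested on $[g,s'']$ with a uniform margin. Choose the remaining rungs rational and satisfying (3.2) for $k\ge2$.

The procedure begins with the chair's vote between $V$ and this ladder. It is admissible: passing down to rung $0$ enacts surely, and choosing $V$ and voting to block blocks surely.

Let $r^*$ be the smallest $q\ge g$ at which some equilibrium payoff $v$ of $\Phi$ has $\psi(q,v)\le0$. It exists by compactness, and $s<r^*\le s''$.

**Step 3: proof of part 1.** Suppose first that $r<t-\xi$. The chair enters the ladder only if it is at least as good for her as blocking. In that case,
$$u_1\Pr(\text{enact, good})\ge\Pr(\text{enact, bad}).$$
Let $y$ be the probability that the ladder enacts without entering $\Phi$. All moves outside $\Phi$ precede any study, so they are independent of the state. Hence $\Pr(\text{enact, good})\le r(y+\varepsilon)$ and $\Pr(\text{enact, bad})\ge(1-r)y$. This gives $yb_1(r)\le u_1\varepsilon$. By (4.2), the ladder enacts with probability at most $(1+u_1)r(y+\varepsilon)\le r/2$.

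If $t-\xi\le r<g$, the ladder pays the chair at most $\max\{0,b_1(r)\}+\varepsilon$. By (4.1), she chooses $V$.

If $g\le r<r^*$, she strictly prefers rung 1 to rung 0. By Lemma 3(a), the ladder stops at the top. It then enacts with probability at most $\varepsilon\le r/2$. Since $V$ obeys the same bound, the first claim follows.

If $r\ge s''$, every rung $k\ge1$ gives its owner a negative payoff, and $V_1<0$. So play reaches rung $0$, which proves the second claim.

Two further facts will be useful. First, reaching rung $0$ is also an equilibrium at $r^*$: in every copy of $\Phi$, use the equilibrium with $\psi\le0$. Second, sure enactment involves no research. This is because $V$ and every rung $k\ge1$ block with positive probability, and rung $0$ contains no study.

**Step 4: proof of part 2.** After any interim belief $r$, the enactment probability is at most $\min\{1,r/r^*\}$. So the lobbyist gets at most $\min\{1,p/r^*\}$. When the committee enacts at $r^*$, he attains this bound by splitting $p$ into $\{0,r^*\}$ or into $\{r^*,1\}$.

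The enactment probability is strictly below $r/r^*$ for $r\notin\{0,r^*\}$. So if $p<r^*$, any equilibrium attaining the bound uses only the beliefs $0$ and $r^*$, and enacts surely at $r^*$. If $p\ge r^*$, any such equilibrium enacts surely. In both cases, a good policy is always enacted. No cost is paid, since every experiment at belief $0$ is free.

**Step 5: proof of part 3.** Full revelation guarantees the lobbyist $p$. Let $\mu$ be the equilibrium distribution of interim beliefs, and put $y:=\int_{[0,s)}r\,d\mu$. By part 1,
$$p\le\Pr(\text{enact})\le\frac y2+\frac{p-y}{s}.$$
Hence $y\le2(1-s)$, and
$$\Pr(\text{enact, bad})\le y/2+(1-s)\le2(1-s).$$
Since $\Pr(\text{enact})\ge p$, we also have $\Pr(\text{block, good})\le\Pr(\text{enact, bad})$. This proves the error bound.

For costs, note that $\int r(1-r)\,d\mu\le y+(1-s)\le3(1-s)$. The function $\bar C_i$ in (2.1) is continuous and vanishes at $0$ and $1$. So for every $\eta>0$, there is $M$ with $\bar C_i(r)\le\eta+Mr(1-r)$. Expected costs are therefore at most $\eta+3M(1-s)$, which gives the required $\delta$.

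Finally, if $s>\max\{p,\bar q\}$, then $p/r^*<\min\{1,p/\bar q\}$. Part 2 then gives strict dominance. ∎

### One Rule for Every Committee

The procedure in Theorem 1 depends on the two members' costs and biases. A secret ballot removes this dependence, by letting the members bid on many side procedures at once.

Fix two members. There are countably many procedures in which only they move. List all ordered pairs of these as $(P_1,Q_1),(P_2,Q_2),\dots$

In the *$n$th ballot*, the two members vote simultaneously and secretly. Member $m_i$ names a number $x_{ij}\in\{0,n^{-3},2n^{-3},\dots,1\}$ for each $j\le n$. Then:

1. With probability $1-1/n$, the matter is decided at once. The policy is blocked with probability $\max_{i,j}x_{ij}$, and enacted otherwise.
2. With probability $1/n$, an index $j\le n$ is drawn uniformly. The committee follows $P_j$ if $x_{1j}>x_{2j}$, and $Q_j$ if $x_{1j}<x_{2j}$. A fair coin breaks ties.

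Only the decision, or the procedure to be followed, is announced. I consider *public* equilibria, in which later play depends on the public history and not on the secret votes. The ballot is only approximately admissible: the members can secure either decision with probability at least $1-1/n$.

**Theorem 2.** *Fix any prior and any committee as in Section 2. Along every sequence of public equilibria of these ballots, members' expected costs and the probability of enacting a bad policy tend to zero as $n\to\infty$. Lobbyist-preferred public equilibria exist. Along them, the probability of blocking a good policy also tends to zero.*

*Proof.* The list contains all ordered pairs, so we may again assume $t=t_1\ge t_2$.

**Step 1: some pair is contested at each $r\in[t,1)$.** If $r>t$, take $g<r$ in Lemma 5 and a favour for some $h>r$. Pair a procedure close to this favour with $E$. The same works if $r=t>t_2$, using $g=t$.

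If $r=t=t_2$, use the tables in (3.3). Choose $\lambda,\lambda'\in(0,1]$ with $\lambda U^2_1(t)=\lambda'U^1_2(t)$. Then $(\lambda U^2,\lambda'U^1)$ is contested at $t$, and so is a pair of approximating procedures.

Tables are compact, so a pair contested at a belief is contested near it, with a uniform margin. Fix $s\in(t,1)$. By compactness, there are $\xi\in(0,t)$, $\gamma>0$ and $n_0$ such that each $r\in[t-\xi,s]$ has a pair $j\le n_0$ contested with margin $\gamma$.

**Step 2: interim beliefs $r\le s$ rarely lead to enactment.** Take $r\in[t-\xi,s]$, such a $j$, and $n\ge n_0$. Condition on the public draw. Let $a_i$ be the lowest value of $x_{ij}$ that $m_i$ names with positive probability. Suppose $a_1\le a_2<1$; the case $a_2\le a_1<1$ is symmetric.

Let $m_1$ take an equilibrium vote with $x_{1j}=a_1$ and raise this entry to $a_2+n^{-3}$.

- If $x_{2j}>a_2$, the maximum is unchanged and $P_j$ becomes weakly more likely. She does not lose.
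- If $x_{2j}=a_2$, which has positive probability, the maximum rises by at most $n^{-3}$. She loses at most $\max\{1,u_1\}n^{-3}$ and gains at least $\gamma/(2n^2)$.

For large $n$, uniformly in $r$, this deviation is profitable. So some member names $x_{ij}=1$ surely, and the policy is enacted with probability at most $1/n$.

Now take $r<t-\xi$. By (2.1), the chair's payoffs in all procedures lie in an interval of some length $M$. By naming $1$, she turns every immediate enactment into a block, and loses at most $M/n$ in the side procedures. So the policy is enacted with probability at most $1/n+M/(nb_1(t-\xi))$.

**Step 3: conclusion.** By Step 2, $\Pr(\text{enact, bad})\le O(1/n)+1-s$. Since $s$ was arbitrary, this probability tends to zero. Expected costs are at most $\max_r\bar C_i(r)/n$.

The correspondence from interim beliefs to equilibrium enactment probabilities has a compact graph. This follows from the compactness of continuation outcomes and the closedness of Nash equilibrium in finite games. The highest such probability is therefore upper semicontinuous in $r$. Hence the lobbyist has an optimal experiment against it (Kamenica and Gentzkow, 2011), and a lobbyist-preferred equilibrium exists.

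At $r=1$, both members simply want to maximise the probability of enactment. Given continuation equilibria, a vote profile that maximises it is an equilibrium, and enacts with probability at least $1-1/n$. So the lobbyist-preferred equilibrium enacts with probability at least $p(1-1/n)$. It follows that
$$\Pr(\text{block, good})\le p/n+\Pr(\text{enact, bad})\to0.\qquad∎$$

## 5 Discussion

### Why Two Members, and Why in Public

Theorem 1 needs both a second member and observable research. Without either, Akkar's argument extends to procedures.

**Proposition 2.** *Suppose that only one member moves. Alternatively, suppose that each study is observed only by the member who runs it, and use perfect Bayesian equilibrium. In either case, after any interim belief $r\ge\bar q$, every admissible procedure has an equilibrium that enacts surely without research.*

*Proof.* Use the original payoffs. Let $\pi_i(q)\ge0$ be $m_i$'s value as dictator. At each node, let $x$ be the highest enactment probability that votes can achieve from there.

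Let every uninformed member stay uninformed and vote to maximise $x$. Whatever she sees, each member believes that the others are uninformed. A member who has deviated by learning something plays a best response.

By backward induction, $m_i$'s continuation payoff at belief $q$ is at most $x\pi_i(q)$. This is immediate at leaves, votes, lotteries and others' studies. At her own study,
$$\int x\pi_i\,d\mu-C_i(\mu)\le x\Big[\int\pi_i\,d\mu-C_i(\mu)\Big]\le x\pi_i(q),$$
because two successive experiments cost the same in expectation as their compound. For $r\ge\bar q$, $\pi_i(r)$ is her payoff from immediate enactment. So the prescribed play attains the bound. ∎

With these continuations, the lobbyist secures $\min\{1,p/\bar q\}$. The dictatorship of the most-demanding member is then dominant again.

### The Exact First Best

The approximation in Theorem 1 cannot be removed in general.

**Proposition 3.** *In the model of Section 2, suppose $c_i'(q)\to\infty$ as $q\uparrow1$ for every member, as with entropy costs. Then every admissible procedure is strictly dominated by another. In particular, none attains the first best in its lobbyist-preferred equilibrium.*

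*Proof.* Use normalised payoffs, and define $x$ as above. I claim that each node has a belief $h\in(\max_i t_i,1)$ with the following property: from any belief in $[h,1]$, some equilibrium enacts with probability $x$ and involves no research.

This holds at leaves. It passes through lotteries, and through votes because every member prefers a larger $x$ at such beliefs.

At a study by $m_i$, use the successor's equilibria on its interval $[h,1]$, and any equilibria below $h$. The gain from an experiment $\mu$ at $r\in(h,1)$ is at most
$$\int\big[(1+u_i)\mathbf 1\{q<h\}-D_i(q,r)\big]\,d\mu(q).$$
For $q<h$, we have $D_i(q,r)\ge D_i(h,r)$, which diverges as $r\uparrow1$. So no experiment is profitable for $r$ near $1$. This proves the claim.

At the root, $x=1$. So the lobbyist-preferred equilibrium enacts with probability at least $\min\{1,p/h\}$. Theorem 1, with $s>\max\{p,h\}$, gives a strictly dominating procedure. ∎

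### Limitations

The procedures may be very long, and I give no bound on their length. They rely on lotteries and on many steps of backward induction.

They also need the rules to bind. Members cannot research outside their turns or in private. Nor can they set the procedure aside when both would rather enact. I do not know whether Theorem 1 survives if private research is available alongside public studies, or if there are more than two states.
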